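\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\sloppy

\title{Pairing and Halving Suffice to Bribe, Manipulate, and Control
Unweighted Schulze and Ranked-Pairs Elections with Few Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hemaspaandra, Lavaee, and Menton proved that bribery, manipulation, and the
22 benchmark types of control are fixed-parameter tractable, with respect to
the number of candidates, for unweighted Schulze elections and for unweighted
ranked-pairs elections with feasible tie-breaking. Their proof lists
certificates of victory and tests each with Lenstra's integer programming
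algorithm. We give a short, self-contained proof of the same theorem,
including the case of succinct inputs, that uses neither certificates nor
integer programming. It rests on the pigeonhole principle and on the fact that
an integer $z$ is nonnegative exactly if $\lfloor z/2\rfloor$ is. The proof
also covers weights and prices when their largest values are parameters. For
the further variants in which only the numbers of distinct weights and prices
are parameters, we still use Lenstra's algorithm.
\end{abstract}

\section{Introduction}

Schulze voting~\cite{schulze} and ranked pairs~\cite{tideman} choose winners
from the margins of the head-to-head contests between candidates. Both resist
many attacks. Bribery and many kinds of control are NP-hard for each of them,
and so is manipulation for ranked pairs~\cite{px,xzpcr,ms}.

That resistance depends on there being many candidates. Hemaspaandra, Lavaee,
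and Menton~\cite{hlm} showed that, for both systems, unweighted and unpriced
bribery, control, and manipulation can be solved in time $f(j)I^{O(1)}$, where
$j$ counts the candidates and $I$ is the length of the input. Their theorem
holds for constructive and destructive goals, in both winner models, for every
feasible way of breaking ties in ranked pairs, and even when vote
multiplicities are written in binary. Its proof depends on Lenstra's algorithm
for integer programming in fixed dimension~\cite{lenstra}, and through it on
the geometry of numbers.

This paper proves that theorem, in all those cases, by elementary means. One
short procedure, which only adds vectors and divides them by two, lists every
election outcome that an attack on the voters can bring about. The same
procedure serves both election systems, every such attack, and every goal. It
gives $f(j)=2^{O(j^5\log j)}$.

The whole proof consists of Observation~\ref{o:compare}, Lemma~\ref{l:halve},
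and the brief applications in Theorems~\ref{t:bribery}, \ref{t:control},
\ref{t:manip}, and~\ref{t:cand}. It invokes no outside result.
Section~\ref{s:weighted} then treats the supplementary weighted algorithms
of~\cite{hlm}. We remove Lenstra's algorithm from those with bounded weights
and prices, but not from those that allow a few arbitrarily large values.

\section{Presentation of the Key Idea}\label{s:key}

Neither election system needs the sizes of the margins. Each needs to know
only which margins are at least as large as which others. So let us record an
election as the vector of all differences between two margins, with one more
coordinate for the attacker's unspent budget. Who wins, and whether the attack
was affordable, depend only on which coordinates are nonnegative.

This vector is a sum of one contribution per voter, plus a fixed starting
vector. The attacker picks each voter's contribution from a small \emph{menu},
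such as ``keep her or delete her.'' We would like to list all attainable sums,
but their number grows with the number of voters. Two facts get around this.

The first is \emph{pairing}. If more voters share a menu than the menu has
options, then in any attack two of them get the same option. These voters are
interchangeable, so we may decide in advance which two, and glue them into a
pair. After doing this as often as possible, we have a few single voters and
many pairs.

The second is \emph{halving}. Try all options for the few single voters. All
contributions still to come are from pairs, and so are even. Now divide
everything by two, rounding down. No coordinate of any final sum changes from
negative to nonnegative or back, and each pair turns into an ordinary voter.
We face the same kind of problem with at most half as many voters.

For an example with one coordinate, start at $-7$ and let five voters have the
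menu $\{0,2\}$. The attainable sums are $-7,-5,-3,-1,1,3$. Form two pairs. The
single voter leads to the partial sums $\{-7,-5\}$, which halve to
$\{-4,-3\}$. From there two ordinary voters reach $-4,-3,-2,-1,0,1$, which are
exactly the rounded halves of the original sums.

The set of partial sums stays small however long we continue. Each round
widens it by an amount independent of the number of voters, and then shrinks
it by a factor of two. When no voters are left, we read all possible outcomes
from that small set.

\section{Definitions}\label{s:defs}

An election $(C,V)$ has a set $C$ of candidates and a collection $V$ of votes,
each a linear order on $C$. Its weighted majority graph (WMG) has the set $E$
of all ordered pairs of distinct candidates as its edges. The weight $D_V(a,b)$
is the number of votes ranking $a$ above $b$ less the number ranking $b$ above
$a$.

The strength of a path is the weight of its lightest edge. Candidate $a$ is a
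\emph{Schulze} winner if, for every $b\ne a$, the strongest simple path from
$a$ to $b$ is at least as strong as the strongest from $b$ to $a$.

\emph{Ranked pairs} goes through the pairs $\{a,b\}$ in order of nonincreasing
$\max(D_V(a,b),D_V(b,a))$, using a tie-breaking order on pairs. It skips a
pair that earlier decisions already order by transitivity. Otherwise it puts
$a$ above $b$ if $D_V(a,b)>D_V(b,a)$, does the reverse if the reverse holds,
and consults a tie-breaking order on candidates in case of equality. The top
candidate of the resulting order wins. As in~\cite{hlm}, tie-breaking is
always assumed to be \emph{feasible}: both orders are computed from the
candidate set in polynomial time.

Each attack problem has as input an election $(C,V)$, a candidate $p\in C$,
and the further data named below. It asks whether some permitted action meets
the \emph{goal}. The constructive goal is that $p$ be a winner, and the
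destructive goal is that $p$ not be a winner. The unique-winner model replaces
``a winner'' by ``the only winner.''

\begin{description}
\item[Bribery:] Given $k\geq 0$, replace at most $k$ votes by arbitrary votes.
\item[Control by adding voters:] Given $k\geq0$ and a pool $W$ of further
votes, add at most $k$ of them.
\item[Control by deleting voters:] Given $k\geq0$, remove at most $k$ votes.
\item[Control by partition of voters:] Split $V$ into $V_1$ and $V_2$. The
survivors of $(C,V_1)$ and $(C,V_2)$ meet in a final round, in which all of
$V$ votes.
\item[Candidate control:] Add at most $k$ candidates from a given pool; or add
any number of them; or delete at most $k$ candidates other than $p$; or split
$C$ in two and hold a first round in one part (partition) or in each part
(runoff partition), followed by a final round among the candidates not
eliminated.
\item[Manipulation:] Given a set $W$ of further voters, choose their votes.
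\end{description}

Each partition type has two versions. Under ties-promote, all winners of a
first-round election survive. Under ties-eliminate, only a unique winner does.
Votes are always restricted to the candidates taking part, and an election
without candidates has no winner. This gives eleven control types, and with
constructive and destructive goals the 22 benchmark ones.

Nonsuccinct inputs list voters one at a time. Succinct inputs give each
occurring vote with its multiplicity in binary, and may give the number of
manipulators in binary. We write \emph{in all models} to mean for both input
formats, both goals, and both winner models. Throughout, $I$ is the input
length and $j$ is the number of candidates, including any in a pool. We assume
$j\geq2$, since with one candidate the votes are irrelevant. A problem is
fixed-parameter tractable (in FPT) with respect to $j$ if it can be solved in
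time $f(j)I^{O(1)}$ for a computable $f$. Voters have no weights or prices
until Section~\ref{s:weighted}.

The \emph{pattern} of an integer vector is the set of coordinates in which it
is nonnegative. The \emph{comparison vector} $\varphi(V)\in\Z^{E\times E}$ is
given by
\[
  \varphi(V)_{e,e'}=D_V(e)-D_V(e').
\]
For a single vote $u$, the entries of $\varphi(u)$ lie in $\{-2,0,2\}$, and
$\varphi(V)=\sum_{u\in V}\varphi(u)$.

\begin{observation}\label{o:compare}
The Schulze winners and the ranked-pairs winner of $(C,V)$ can be computed
from $C$ and the pattern of $\varphi(V)$ in time $2^{O(j\log j)}I^{O(1)}$.
\end{observation}

\begin{proof}
The pattern tells us, for all edges $e$ and $e'$, whether
$D_V(e)\geq D_V(e')$. For Schulze, list all simple paths, find a lightest edge
on each, and compare those edges. For ranked pairs, follow the definition,
which uses only comparisons of edge weights and two orders computed from $C$.
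\end{proof}

\section{Related Work}\label{s:related}

For unbounded numbers of candidates, attacks on these systems were classified
by Xia et al.~\cite{xzpcr}, Parkes and Xia~\cite{px}, Menton and
Singh~\cite{ms}, Gaspers et al.~\cite{gknw}, and Maushagen et
al.~\cite{mnnrs}. In particular, unweighted Schulze manipulation is in
P~\cite{px,gknw}. Our proof includes that case at no extra cost.

The theorem we reprove is due to Hemaspaandra, Lavaee, and
Menton~\cite[Theorems 5.1--5.6 and 6.1]{hlm}, who build on the treatment of
Copeland elections by Faliszewski et al.~\cite{fhhr}. The simplest earlier
proof we know is the variant outlined for Schulze in Appendix~A of~\cite{hlm},
and credited there to a referee. It loops over all tables of comparisons
between edge weights, writes an integer program saying that the attack
realizes the table, and calls Lenstra's algorithm. Our patterns are those
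tables, so Observation~\ref{o:compare} is not new. What we remove is the test
for realizability, in which all the depth of that proof lies. We generate the
realizable tables directly, by an argument short enough to give in full.

Dorn and Schlotter~\cite{ds} use Lenstra's algorithm for swap bribery in
systems described by linear inequalities, ranked pairs among them.
Yang~\cite{yang} obtains FPT results for a large class of generalized scoring
rules. Bredereck et al.~\cite{nine} ask whether voting algorithms based on
integer programming can be replaced by direct combinatorial ones, and this
paper does so for the unweighted problems of~\cite{hlm}. Knop, Kouteck\'y, and
Mnich~\cite{kkm1,kkm2} handle much more general attacks, often in
single-exponential time, using $n$-fold integer programming and Presburger
arithmetic. We do not claim to improve on the running times that such
machinery gives.

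Both of our ingredients have been used outside voting. Bundling identical
items into powers of two is familiar from knapsack algorithms~\cite{lawler}.
Halving with rounding down is how the automata of Boudet and Comon~\cite{bc}
process a linear inequality. Dadush et al.~\cite{ddhsw} count solutions of
integer programs by a similar alternation of adding and halving.

The work closest to Lemma~\ref{l:halve} is the algorithm of Jansen, Kahler,
Pirotton, and Tutas~\cite{jkpt} for combinatorial $n$-fold programs, which in
our terms decides whether given menus can produce a given sum. (Gupta et
al.~\cite{gjsz} treat such programs through the Steinitz lemma.) Jansen et al.\
split each multiplicity into a small part and an even part, just as our
pairing step does. Their proof uses a support bound for integer solutions, an
integer programming algorithm for the small parts, and estimates of the
distance to a scaled target. Combining pairing with rounding lets us dispense
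with a target, and with those tools, and find all patterns in one pass. Our
contribution is this combination and the proof of the voting theorem that
results.

\section{Results by Pairing and Halving}\label{s:results}

We first prove the lemma that does the work. We then apply it to bribery,
voter control, and manipulation, in each case for both election systems at
once.

\subsection{The Halving Lemma}

For $X,Y\subseteq\Z^d$, let $X+Y=\{x+y: x\in X,\ y\in Y\}$ and
$2X=\{2x:x\in X\}$. Let $X^{(n)}=X+\cdots+X$ with $n$ summands, where
$X^{(0)}=\{0\}$. A set has \emph{width} at most $\Delta$ if any two of its
members differ by at most $\Delta$ in every coordinate. A \emph{menu} is a
finite nonempty subset of $\Z^d$.

\begin{lemma}\label{l:halve}
Suppose we are given a vector $z_0\in\Z^d$, menus $A_1,\ldots,A_t$ of width at
most a positive integer $\Delta$, and integers $n_1,\ldots,n_t\geq0$, all
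written in binary with total length $L$. Let $Q=\sum_i|A_i|$. Then the
patterns of the vectors in
\[
  z_0+A_1^{(n_1)}+\cdots+A_t^{(n_t)}
\]
can be listed in time $(2Q\Delta+1)^{O(d)}L^{O(1)}$.
\end{lemma}

\begin{proof}
Let $h(z)=\lfloor z/2\rfloor$, taken in each coordinate. Then $h(z)$ has the
same pattern as $z$, and $h(x+2y)=h(x)+y$ for all $x,y\in\Z^d$. We run
Algorithm~\ref{a:halve}.

\begin{algorithm}[ht]
\caption{Pairing and halving}\label{a:halve}
\begin{algorithmic}
\STATE $S\gets\{z_0\}$
\WHILE{some $n_i$ is positive}
\STATE for each $i$, let
  $n_i'=\max\bigl(0,\lceil (n_i-|A_i|)/2\rceil\bigr)$ and $s_i=n_i-2n_i'$
\STATE for each $i$, perform $S\gets S+A_i$ a total of $s_i$ times
\STATE $S\gets h(S)$, and $n_i\gets n_i'$ for each $i$
\ENDWHILE
\STATE output the patterns of the members of $S$
\end{algorithmic}
\end{algorithm}

\emph{Correctness.} If $n>|A|$, then among any $n$ elements chosen from a menu
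$A$ two are equal, so $A^{(n)}\subseteq A^{(n-2)}+2A$. The reverse inclusion
holds because $2a=a+a$. Starting from $n_i$, apply this identity until at most
$|A_i|$ single summands remain. That takes $n_i'$ steps, and gives
\[
  A_i^{(n_i)}=A_i^{(s_i)}+2\bigl(A_i^{(n_i')}\bigr),
  \qquad 0\leq s_i\leq|A_i|.
\]
Consequently
\[
  h\Bigl(S+\sum_i A_i^{(n_i)}\Bigr)
  =h\Bigl(S+\sum_i A_i^{(s_i)}\Bigr)+\sum_i A_i^{(n_i')}.
\]
So each round replaces the set $S+\sum_iA_i^{(n_i)}$ by its image under $h$,
which has the same patterns. At the start this is the set in the lemma, and at
the end it is $S$.

\emph{Running time.} Since $n_i'\leq n_i/2$, there are at most $L$ rounds. At
the start of each, $S$ has width at most $Q\Delta$. Indeed, this holds
initially, adding at most $Q$ menus raises the width to at most $2Q\Delta$,
and applying $h$ brings it back to at most $Q\Delta$. Hence $S$, stored
without duplicates, never has more than $(2Q\Delta+1)^d$ members. It is
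updated at most $(Q+1)L$ times, each time by adding a menu or halving, so its
entries have length polynomial in $L$. The bound follows.
\end{proof}

The algorithm can also supply a choice of menu elements for each pattern, and
hence, below, a successful attack. Store with each vector one way in which it
arose, and trace back from the end. An element of $A_i$ added in round
$r=0,1,\ldots$ stands for $2^r$ of the original $n_i$ summands.

\subsection{Bribery Results}

\begin{theorem}\label{t:bribery}
In all models, unweighted and unpriced bribery for Schulze, and for ranked
pairs with feasible tie-breaking, can be solved in time
$2^{O(j^5\log j)}I^{O(1)}$.
\end{theorem}

\begin{proof}
Work in $\Z^{E\times E}\times\Z$ and start from $z_0=(0,k)$. For each vote
$u$, let $n_u$ be the number of voters casting $u$, and give them the menu
\[
  A_u=\{(\varphi(u),0)\}\cup\{(\varphi(v),-1): v\text{ is a linear order on }C\}.
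\]
The first option leaves a voter alone, and the others pay her to cast $v$.
Thus $z_0+\sum_uA_u^{(n_u)}$ consists exactly of the vectors
$(\varphi(V'),k-\ell)$ in which $V'$ results from paying $\ell$ voters. List
their patterns by Lemma~\ref{l:halve}. Accept exactly if some pattern contains
the last coordinate and gives, by Observation~\ref{o:compare}, a winner set
that meets the goal.

We have $d\leq2j^4$, $\Delta=4$, $Q\leq j!\,(j!+1)$, and
$L\leq2^{O(j\log j)}I^{O(1)}$, and there are at most $2^d$ patterns to
inspect. This gives the stated time.
\end{proof}

The same bounds on $d$, $\Delta$, $Q$, and $L$ hold in the next two proofs, so
we do not repeat the calculation.

\subsection{Control Results}

\begin{theorem}\label{t:control}
In all models, unweighted control by adding voters, by deleting voters, and by
partition of voters (ties-promote or ties-eliminate) for Schulze, and for
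ranked pairs with feasible tie-breaking, can be solved in time
$2^{O(j^5\log j)}I^{O(1)}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:halve} to the following data.
\[
\begin{array}{l|l|l|l}
 & z_0 & A_u & n_u\text{ counts }u\text{ in}\\ \hline
\text{adding} & (\varphi(V),k) & \{(0,0),\ (\varphi(u),-1)\} & W\\
\text{deleting} & (0,k) & \{(\varphi(u),0),\ (0,-1)\} & V\\
\text{partition} & (0,0) & \{(\varphi(u),0),\ (0,\varphi(u))\} & V
\end{array}
\]
In the first two rows, the sums are exactly the vectors $(\varphi(V'),k-\ell)$
in which $V'$ results from adding or deleting $\ell$ voters. We finish as for
bribery.

In the last row the vectors lie in $\Z^{E\times E}\times\Z^{E\times E}$, and
the sums are exactly the vectors $(\varphi(V_1),\varphi(V_2))$ over all
partitions of $V$. By Observation~\ref{o:compare}, each pattern gives the
winners of both first-round elections, and hence the survivors. The final
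round uses the known votes $V$. So for each pattern we hold that round and
check the goal.
\end{proof}

\subsection{Manipulation Results}

\begin{theorem}\label{t:manip}
In all models, unweighted manipulation for Schulze, and for ranked pairs with
feasible tie-breaking, can be solved in time $2^{O(j^5\log j)}I^{O(1)}$.
\end{theorem}

\begin{proof}
The attainable comparison vectors form the set $\varphi(V)+A^{(|W|)}$, where
$A=\{\varphi(v):v\text{ is a linear order on }C\}$. List their patterns by
Lemma~\ref{l:halve}, and check the goal for each by
Observation~\ref{o:compare}.
\end{proof}

\section{Other Results for the Unweighted Case}

Only candidate control remains. Here we use exhaustive search, as
does~\cite{hlm}.

\begin{theorem}\label{t:cand}
In all models, each benchmark type of candidate control for Schulze, and for
ranked pairs with feasible tie-breaking, can be solved in time
$2^{O(j\log j)}I^{O(1)}$.
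\end{theorem}

\begin{proof}
An action is specified by a subset of the $j$ candidates. Try each permitted
subset. Its outcome is decided by at most three elections, each of whose WMGs
can be computed in polynomial time from the vote multiplicities.
Observation~\ref{o:compare} then gives the winners.
\end{proof}

This completes the proof of the main theorem of~\cite{hlm}.

\section{Weighted Case}\label{s:weighted}

Now let voters have nonnegative integer weights and, in bribery, nonnegative
integer prices, all in binary. A voter of weight $w$ counts $w$ times in the
WMG. In bribery $k$ bounds the total price paid, and in control it still
bounds the number of voters added or deleted. Part~2 below recovers Theorems
7.1 and 7.2 of~\cite{hlm}. It is included for completeness, and its proof is
essentially theirs, written with menus. It uses Lenstra's
theorem~\cite{lenstra}: for some computable $g$, whether a system of linear
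inequalities with integer coefficients, $q$ variables, and length $L$ has an
integer solution can be decided in time $g(q)L^{O(1)}$.

\begin{theorem}\label{t:weighted}
In all models, for Schulze and for ranked pairs with feasible tie-breaking,
weighted and priced bribery, weighted voter control, and weighted manipulation
are in FPT with respect to $j$ combined with either
\begin{enumerate}
\item the largest weight and the largest price, or
\item the number of distinct weights and the number of distinct prices.
\end{enumerate}
For manipulation, only the manipulators' weights count toward the parameter.
\end{theorem}

\begin{proof}
Use the constructions of Section~\ref{s:results}, grouping voters by vote,
weight, and price (and manipulators by weight). In the menu of a voter of
weight $w$, multiply each comparison vector by $w$. If she has price $\pi$,
replace the budget entry $-1$ by $-\pi$. Nonmanipulators contribute only to
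$z_0$. The sums again describe exactly the possible actions, and in both parts
$d$ and $Q$ are bounded in terms of the parameters. It remains to list the
patterns.

In part~1 the widths are bounded too, so Lemma~\ref{l:halve} applies.

In part~2, test each of the $2^d$ possible patterns $P$ separately. Take an
integer variable $x_{i,a}\geq0$ for each $i$ and each $a\in A_i$, with
$\sum_{a\in A_i}x_{i,a}=n_i$. Require $z_0+\sum_{i,a}x_{i,a}\,a$ to be at
least $0$ in the coordinates of $P$ and at most $-1$ in the others. This
system has $Q$ variables, so Lenstra's theorem applies.
\end{proof}

\section{Open Problems}

Pairing and halving give the fixed-parameter tractability, in the number of
candidates, of all the unweighted attacks of~\cite{hlm}. The election systems
entered only through Observation~\ref{o:compare}, so the argument carries over
to any system whose winners are computed, in FPT time, from comparisons
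between WMG edge weights.

We do not know a similarly elementary proof of part~2 of
Theorem~\ref{t:weighted}. Large weights make the menus wide, and our bound on
the size of $S$ then fails to be a function of the parameters. Is there a
direct combinatorial algorithm for that case, even for nonsuccinct inputs?

\end{document}
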